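# Random Labels Are the Hardest to Separate: Function Counting Without General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's separation capacity is defined through random labels and computed for features in general position. We remove both restrictions. First, we prove that for every feature extractor, every joint distribution of patterns and labels, and every sample size, an i.i.d. sample is at least as likely to be linearly separable with its true labels as with fair coin flips. Equivalently, multiplying i.i.d. random vectors by random signs never lowers the probability that their convex hull contains the origin. For distributions with a density, this is the continuous upper bound theorem of Wagner and Welzl. The general case rests on a sharp inequality for finite vector configurations, proved by means of combinatorial intersection cohomology. Second, we determine exactly the capacity that a feature extractor guarantees across all labeling rules. Third, we apply these results to scattering networks whose features are not in general position.

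## 1 Introduction

A common way to classify signals is to apply a fixed feature extractor $\Phi$, such as a scattering network [15, 25], and to train a linear classifier on its output. Cover's function-counting theory [6] measures the power of this pipeline by the number of randomly labeled patterns it can separate. If the features are in general position in $\mathbb R^{M'}$, this number is $2M'$ on average.

Häberle and Bölcskei [8] brought Cover's theory to scattering networks and asked how separation capacity can be determined when general position fails. They define $\mathcal{SC}(\Phi)$ as the largest $N$ such that, for Lebesgue-almost every $N$-tuple of patterns, at least half of all dichotomies are separable. They then prove that

$$\mathcal{SC}(\Phi)=2\min_{A}\ \dim\operatorname{span}\Phi(A),\tag{1.1}$$

where $A$ ranges over sets of positive measure. Their subsequent papers [9, 10] treat low-dimensional datasets.

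Two gaps separate such a capacity from classification performance. The first is that the labels of an actual task depend on the patterns. Nothing in the definition prevents them from selecting a nonseparable dichotomy most of the time. The second is that (1.1) is determined by the most degenerate region of the pattern space, however rarely the data visit it. For example, every piecewise linear network on $\mathbb R^M$ has $\mathcal{SC}(\Phi)\le 2M$, regardless of its width and depth.

When the features have a density on $\mathbb R^{M'}$, the first gap is closed by a theorem of Wagner and Welzl [22], a continuous version of McMullen's upper bound theorem for polytopes [16]. In that case the probability of separability is at least the value found by Cover and Wendel [6, 23]. For degenerate features, this bound is false, and even the random-label probability depends on the distribution. Known results beyond general position include one-sided comparisons with the generic case under symmetry assumptions [12], estimates in terms of Tukey depth [11], and asymptotics for independent coordinates [21]. To our knowledge, no sharp comparison between true and random labels was available for general features.

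**Contributions.** We close both gaps, assuming only that $\Phi$ is measurable.

(i) Our main result, Theorem 2.2, states that fair coin flips minimize the probability of separability among all labeling rules, for every feature extractor, pattern distribution, and sample size. It follows from a sharp function-counting inequality for arbitrary finite vector configurations, Theorem 2.3.

(ii) We compute the minimum exactly in Theorem 2.7. Let $K$ be the number of feature vectors drawn before the first linear dependence. The capacity guaranteed across all labeling rules lies between $2\,\mathbb EK-\sqrt{2\operatorname{Var}K}$ and $2\,\mathbb EK$. In comparison, (1.1) is twice the smallest possible value of $K$.

(iii) For piecewise analytic scattering networks, we express $K$ through a matching condition. As an illustration, we find how many multiband signals the Weyl–Heisenberg network of [8] can separate under every labeling rule.

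Section 2 presents the general results and reduces them to the finite inequality, which is proved in Section 3. Section 4 treats scattering networks, and Section 5 draws conclusions for their design. Appendix A lists notation, and Appendix B proves two classical lemmas.

## 2 Separation Capacity for Arbitrary Labels

### 2.1 Basic definitions and earlier results

Let $\Phi\colon\mathbb R^M\to\mathbb R^{M'}$ be Borel measurable. A *task* is a probability distribution $\mathcal D$ on $\mathbb R^M\times\{\pm1\}$. Its first marginal $\nu$ is the *pattern distribution*. Draw $(f_1,y_1),(f_2,y_2),\dots$ independently from $\mathcal D$, write $x_i:=\Phi(f_i)$, and set

$$P_{\mathcal D}(N):=\mathbb P\big[\text{there is } w\in\mathbb R^{M'} \text{ with } y_i\langle x_i,w\rangle>0\text{ for all }i\le N\big].$$

We write $P^*_\nu(N)$ for this probability when the labels are fair signs independent of the patterns. Affine classifiers are covered by appending a constant coordinate to $\Phi$.

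The sum $\sum_{N\ge1}P_{\mathcal D}(N)$ is the expected length of the longest separable initial segment of the sample. For random labels, this is one of Cover's characterizations of capacity. We take the worst case over all labeling rules, deterministic or noisy.

**Definition 2.1.** The *guaranteed capacity* of $\Phi$ under $\nu$ is

$$\mathcal{GC}(\Phi,\nu):=\inf_{\mathcal D}\ \sum_{N\ge1}P_{\mathcal D}(N),$$

where the infimum is over all tasks with pattern distribution $\nu$.

If $x_1$ has a density on $\mathbb R^{M'}$, the results of [6, 22, 23] give

$$P_{\mathcal D}(N)\ \ge\ P^*_\nu(N)=2^{1-N}\sum_{k=0}^{M'-1}\binom{N-1}{k},\qquad \mathcal{GC}(\Phi,\nu)=2M'.\tag{2.1}$$

This leads to two questions. Does the inequality in (2.1) hold for all features? What replaces the two equalities?

### 2.2 Random labels are the hardest

**Theorem 2.2.** *For every measurable $\Phi$, every task $\mathcal D$ with pattern distribution $\nu$, and every $N\ge1$,*

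$$P_{\mathcal D}(N)\ \ge\ P^*_\nu(N).\tag{2.2}$$

*If $N>M'$, then moreover*

$$P_{\mathcal D}(N)\ \ge\ P^*_\nu(N)+\gamma^N,\qquad \gamma:=\Big(\sup_w\,\mathbb P\big[y_1\langle x_1,w\rangle>0\big]-\tfrac12\Big)_+ .\tag{2.3}$$

Thus, for arbitrary i.i.d. random vectors $z_i$ and independent fair signs $\varepsilon_i$,

$$\mathbb P\big[0\in\operatorname{conv}\{z_1,\dots,z_N\}\big]\ \le\ \mathbb P\big[0\in\operatorname{conv}\{\varepsilon_1z_1,\dots,\varepsilon_Nz_N\}\big].$$

We derive Theorem 2.2 from a deterministic statement. A finite family of vectors is *acyclic* if some linear functional is positive on all its members. Equivalently, the family admits no nontrivial linear dependence with nonnegative coefficients. The empty family is acyclic.

For $v=(v_1,\dots,v_n)$, let $a_N(v)$ be the number of $N$-element subsets of $[n]$ that index an acyclic family. For $h=(h_1,\dots,h_m)$ and $A\subseteq[m]$, let $r_h(A)$ be the number of $\varepsilon\in\{\pm1\}^A$ for which $(\varepsilon_ih_i)_{i\in A}$ is acyclic. This is the number of homogeneously separable dichotomies of $(h_i)_{i\in A}$.

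**Theorem 2.3 (Function-counting inequality).** *Let $h_1,\dots,h_m$ be arbitrary vectors in a real vector space, let $s_1,\dots,s_m\in\{\pm1\}$, and put*

$$v:=(h_1,\dots,h_m,\ s_1h_1,\dots,s_mh_m).$$

*Then, for every $N\ge1$,*

$$a_N(v)\ \ge \sum_{A\subseteq[m],\ |A|=N}r_h(A),\tag{2.4}$$

*with equality if all $s_i=-1$. If $N>\dim\operatorname{span}\{h_1,\dots,h_m\}$ and some linear functional is positive on exactly $m+u$ members of $v$, where $u\ge0$, then $\binom uN$ may be added to the right-hand side of (2.4).*

The proof occupies Section 3.

*Proof of Theorem 2.2.* Apply Theorem 2.3 with $h_i=y_ix_i$ and $s_i=1$, $i\le m$. Among the $N$-element subsets of $[2m]$, exactly $2^N\binom mN$ contain no pair $\{i,m+i\}$. Each of these is acyclic with probability $P_{\mathcal D}(N)$. For fixed $N$, the remaining subsets number $O(m^{N-1})$. Hence

$$\mathbb E\,a_N(v)=2^N\binom mN P_{\mathcal D}(N)+O(m^{N-1}).$$

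The number $r_h(A)$ is unchanged when some $h_i$ change sign. Therefore $\mathbb E\,r_h(A)=2^NP^*_\nu(N)$ for $|A|=N$. Take expectations in (2.4), divide by $2^N\binom mN$, and let $m\to\infty$. This gives (2.2).

Now let $N>M'$, and suppose that $\mathbb P[y_1\langle x_1,w\rangle>0]=\frac12+\gamma_w$ with $\gamma_w>0$. The functional $\langle\cdot,w\rangle$ is positive on $m+u$ members of $v$, where $u/m\to2\gamma_w$ almost surely. The ratio $\binom{u_+}{N}\big/\big(2^N\binom mN\big)$ is bounded and tends to $\gamma_w^N$. Including this term and taking the supremum over $w$ gives (2.3). ∎

The proof of (2.2) applies verbatim to features in a separable Hilbert space, and hence to scattering networks on $L^2(\mathbb R^d)$.

**Remark 2.4 (Equality).** Suppose that $x_1\neq0$ almost surely and $N>M'$. Then equality holds in (2.2) if and only if no linear classifier beats chance, that is, $\gamma=0$. Necessity follows from (2.3). Conversely, if $\gamma=0$, every closed half-space bounded by a hyperplane through the origin contains $y_1x_1$ with probability at least $\frac12$. By [19], this implies that $y_1x_1/\|x_1\|$ is symmetrically distributed, which gives equality.

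**Remark 2.5 (The assumptions).** The inequality is false conditionally on the patterns. Three pairwise independent vectors in $\mathbb R^2$ with sum zero cannot be separated when all are labeled $+1$, whereas random labels succeed with probability $\frac34$.

It is also false for general classifier families, even those closed under negation. Let the pattern be $0$ with probability $\frac12$ and uniform on $(0,1]$ otherwise. Consider the classifiers $\pm\psi_a$, $a\in(0,1]$, where $\psi_a=1$ on $\{0,a\}$ and $\psi_a=-1$ elsewhere. Give the pattern $0$ a fair label and all other patterns the label $+1$, and take $N=3$. If exactly one pattern is $0$, these labels can be fitted with probability $\frac12$, and random labels with probability $\frac34$. In all other cases the two probabilities agree.

### 2.3 The value of the guaranteed capacity

It remains to compute $P^*_\nu$. We use the broken-circuit form of the formula for the number of regions of a hyperplane arrangement [24, 26].

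**Lemma 2.6.** *For arbitrary vectors $h_1,\dots,h_m$, the number $r_h([m])$ equals the number of sets $I\subseteq[m]$ such that*

$$h_i\notin\operatorname{span}\{h_l: l\in I,\ l<i\}\qquad\text{for every } i\in[m].$$

*Proof.* See Appendix B. ∎

Let $\mu$ be the distribution of $x_1$, and define the random variables

$$K:=\max\{k\ge0: x_1,\dots,x_k\text{ are linearly independent}\},\qquad p_j:=\mu\big(\operatorname{span}\{x_1,\dots,x_j\}\big).$$

Here $p_0=\mu(\{0\})$. Also put $q(N):=\mathbb P[\operatorname{Bin}(N,\frac12)>K]$, with the binomial variable independent of $K$. None of these quantities involves labels.

**Theorem 2.7.** *For every measurable $\Phi$ and every $\nu$, the following hold.*

*(i) The minimum of $P_{\mathcal D}(N)$ over all tasks with pattern distribution $\nu$ is*

$$P_\nu^*(N)=2^{-N}\ \mathbb E\sum_{k=0}^{K}\ \ \sum_{\substack{n_0,\dots,n_k\ge0\\ n_0+\dots+n_k=N-k}}\ \prod_{j=0}^k(1-p_j)^{n_j}.$$

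*(ii) This minimum satisfies $1-2q(N)\le P^*_\nu(N)\le1-q(N)$.*

*(iii) The guaranteed capacity is*

$$\mathcal{GC}(\Phi,\nu)=2\,\mathbb E\sum_{k=1}^{K}\ \prod_{j=0}^{k-1}\frac1{1+p_j},$$

*and $2\,\mathbb EK-\sqrt{2\operatorname{Var}K}\le\mathcal{GC}(\Phi,\nu)\le2\,\mathbb EK$.*

*Proof.* By Theorem 2.2, random labels attain the minimum for all $N$ simultaneously. Mark each index independently with probability $\frac12$. Say that $i$ *passes* if $x_i$ lies outside the span of the marked vectors preceding it. By Lemma 2.6,

$$P^*_\nu(N)=\mathbb P[\,1,\dots,N\text{ all pass}\,].\tag{2.5}$$

(i) Fix a marking of $[N]$ with $k$ marks. Let $n_0,\dots,n_k$ be the lengths of the unmarked runs before, between, and after them. Rename the marked vectors $x_1,\dots,x_k$. They pass exactly when they are linearly independent. Given these vectors, each index in the $j$th run passes independently with probability $1-p_j$. Summing over markings proves (i).

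(ii) The marked vectors with index at most $N$ are dependent with probability $q(N)$. In that event some index fails, which gives the upper bound. Conversely, the event that $i$ is the first failing index is independent of whether $i$ is marked. If it is marked, the marked vectors are dependent. Thus $q(N)\ge\frac12(1-P^*_\nu(N))$.

(iii) Put $\Pi_k:=\prod_{j<k}(1+p_j)$ and $\eta_k:=\mathbb E[\mathbf 1_{\{K\ge k\}}/\Pi_k]$, so that $\eta_0=1$. Conditioning on $x_1,\dots,x_k$ gives

$$\eta_k+\eta_{k+1}=\mathbb E\Big[\mathbf 1_{\{K\ge k\}}\frac{(1+p_k)+(1-p_k)}{\Pi_{k+1}}\Big]=2\,\mathbb E\Big[\frac{\mathbf 1_{\{K\ge k\}}}{\Pi_{k+1}}\Big].$$

Summing (i) over $N\ge0$ and evaluating the geometric series, we obtain

$$1+\mathcal{GC}(\Phi,\nu)=2\sum_{k\ge0}\mathbb E\Big[\frac{\mathbf 1_{\{K\ge k\}}}{\Pi_{k+1}}\Big]=1+2\sum_{k\ge1}\eta_k .$$

This proves the formula and the upper bound.

Since $(1+p_k)(1-p_k)\le1$, the same conditioning shows by induction that $\mathbb E[\mathbf 1_{\{K\ge k\}}\Pi_k]\le1$. The Cauchy–Schwarz inequality then yields $\eta_k\ge\mathbb P[K\ge k]^2$. With $K'$ an independent copy of $K$, it follows that

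$$\mathcal{GC}(\Phi,\nu)\ge2\,\mathbb E\min\{K,K'\}=2\,\mathbb EK-\mathbb E|K-K'|\ge2\,\mathbb EK-\sqrt{2\operatorname{Var}K}.\qquad∎$$

Part (ii) and the law of large numbers extend Cover's threshold phenomenon to arbitrary features and labels.

**Corollary 2.8.** *Consider a sequence of pairs $(\Phi,\nu)$ and numbers $\kappa\to\infty$ along which $K/\kappa\to1$ in probability. For fixed $\alpha>0$,*

$$\min_{\mathcal D}P_{\mathcal D}(\lfloor\alpha\kappa\rfloor)\ \longrightarrow\ \begin{cases}1,&\alpha<2,\\0,&\alpha>2.\end{cases}$$

**Relation to the almost-everywhere capacity.** The smallest value that $K$ takes with positive probability is the smallest dimension of a subspace of positive $\mu$-measure. Indeed, if such a subspace has dimension $k$, it contains $x_1,\dots,x_{k+1}$ with positive probability, and then $K\le k$. Conversely, $\mathbb P[K=k]>0$ forces $p_k>0$ with positive probability. If $\nu$ is equivalent to Lebesgue measure, (1.1) therefore reads

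$$\mathcal{SC}(\Phi)=2\operatorname*{ess\,inf}K .$$

## 3 Function Counting Without General Position

We now prove Theorem 2.3. The plan is to realize $a_N(v)$ as the dimension of a space of polynomials, and to exhibit a subspace whose dimension is the right-hand side of (2.4).

As in [16, 22], the argument combines a nonnegativity property with a Dehn–Sommerville symmetry. In general position both come from a single simple polytope. Here the polytope need not be simple or rational, and each of its faces may contribute. We separate these contributions by means of combinatorial intersection cohomology.

Throughout Subsections 3.1 and 3.2, $V$ is a real vector space of dimension $N$, and $v_1,\dots,v_n\in V$ are arbitrary, with $n\ge N$. They need not span $V$.

### 3.1 The cone of nonnegative dependences

Consider the pointed polyhedral cone

$$Q:=\Big\{z\in\mathbb R^n_{\ge0}:\ \sum_jz_jv_j=0\Big\}.$$

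Let $\mathcal C$ be the set of supports of its elements. It contains $\emptyset$ and is closed under unions. Let $E$ be its largest member. The letters $B,C,C'$ will always denote members of $\mathcal C$. Set

$$V_C:=\operatorname{span}\{v_j:j\in C\},\qquad Z_C:=\Big\{z\in\mathbb R^C:\sum_jz_jv_j=0\Big\},\qquad \delta(C):=\dim Z_C=|C|-\dim V_C,$$

and put $Z:=Z_E$. The map $C\mapsto Q_C:=Q\cap\mathbb R^C$ identifies $\mathcal C$ with the face lattice of $Q$. The face $Q_C$ spans $Z_C$, because it contains a vector that is positive on all of $C$.

A set $S\subseteq[n]$ is acyclic exactly when $Q\cap\mathbb R^S=\{0\}$. Euler's relation for this cone therefore gives

$$\mathbf 1_{\{S\text{ is acyclic}\}}=\sum_{C\subseteq S}(-1)^{\delta(C)}.$$

Multiplying by $(1-t)^{|S|}t^{n-|S|}$ and summing over $S$, we obtain

$$\sum_{k=0}^na_k(v)(1-t)^kt^{n-k}=\sum_{C}(t-1)^{\delta(C)}(1-t)^{\dim V_C}.\tag{3.1}$$

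A *sheaf* $\mathcal M$ on $\mathcal C$ is a family of graded modules $\mathcal M(C)$ with degree-preserving module maps $\mathcal M(C)\to\mathcal M(C')$ for $C\subseteq C'$. These maps are called restrictions and are compatible with composition. We write $\mathcal M(\partial C)$ for the module of families $(s_{C'})_{C'\supsetneq C}$, $s_{C'}\in\mathcal M(C')$, that are compatible with the restrictions. There is a natural map $\mathcal M(C)\to\mathcal M(\partial C)$.

The base ring will be $\operatorname{Sym}(Z)$ or $\operatorname{Sym}(Z_B)$. A bar denotes reduction modulo the ideal of positive-degree elements of the base ring.

Fix $B$. The dual cone of $Q_B$, taken in $Z_B^*$, is pointed and full-dimensional. Its faces correspond, in reverse order, to the sets $C\subseteq B$. The ring of polynomial functions on the face corresponding to $C$ is $\operatorname{Sym}(Z_B/Z_C)$. The intersection cohomology sheaf of this dual cone has the following properties.

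**Theorem 3.1** (Barthel–Brasselet–Fieseler–Kaup [2], Bressler–Lunts [5], Karu [13], Stanley [20]). *For every $B$, there is a sheaf $\mathcal L^B$ of finitely generated, nonnegatively graded $\operatorname{Sym}(Z_B)$-modules, zero at all $C\not\subseteq B$, such that:*

*(i) $\mathcal L^B(B)=\mathbb R$ in degree $0$, and $\mathcal L^B(C)$ is free over $\operatorname{Sym}(Z_B/Z_C)$ for $C\subseteq B$.*

*(ii) For $C\subsetneq B$, the map $\mathcal L^B(C)\to\mathcal L^B(\partial C)$ is surjective and induces an isomorphism $\overline{\mathcal L^B(C)}\to\overline{\mathcal L^B(\partial C)}$.*

*(iii) The Hilbert series $g_{C,B}(t)$ of the spaces $\overline{\mathcal L^B(C)}$ satisfy*

$$\sum_{C\subseteq B}(t-1)^{\delta(C)}g_{C,B}(t)=t^{\delta(B)}g_{\emptyset,B}(1/t).\tag{3.2}$$

A convenient reference is Braden's survey [4]. Properties (i) and (ii) are the construction in its Section 2.5. Its Theorem 2.4(b) identifies $g_{C,B}$ with Stanley's toric $g$-polynomial. Identity (3.2) is the defining recursion of these polynomials combined with the Dehn–Sommerville relations [4, Section 1.2]. This is the only deep result used in the proof of Theorem 2.3.

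### 3.2 Counting acyclic sets by polynomials

For nonzero $c\in\operatorname{Sym}(V)$, let $\operatorname{ord}_B(c)$ be the largest $k$ such that $c$ lies in the $k$th power of the ideal generated by $V_B$. Call a nonzero homogeneous $c$ *admissible* if one of the following conditions holds.

- **(A1)** For every $B\in\mathcal C$, we have $\deg c+\delta(B)-2\operatorname{ord}_B(c)\le n-N$.
- **(A2)** We have $\deg c\le n-N$, and $c$ is a multiple of $\prod_{j\in D}v_j$ for some $D\subseteq[n]$ that meets every nonempty member of $\mathcal C$.

**Proposition 3.2.** *The admissible polynomials span a space of dimension at most $a_N(v)$.*

*Proof.* Steps 1–3 follow the proof of the combinatorial decomposition theorem of [2, 5]. We give them in full, because we need a decomposition that also controls $\operatorname{ord}_B$.

*Step 1: A sheaf of polynomial rings.* Choose a complement $V'$ of $V_E$ in $V$, and put $U:=\mathbb R^E\oplus V'$. Let $\pi\colon U\to V$ send each unit vector $e_j$ to $v_j$ and act as the identity on $V'$. It is surjective with kernel $Z$. Define a sheaf of $\operatorname{Sym}(Z)$-modules by

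$$\mathcal F(C):=\operatorname{Sym}(U/\mathbb R^C).$$

Since $Z\cap\mathbb R^C=Z_C$, the module $\mathcal F(C)$ is free over $\operatorname{Sym}(Z/Z_C)$. Moreover,

$$\overline{\mathcal F(C)}=\operatorname{Sym}(V/V_C).\tag{3.3}$$

We claim that $\mathcal F(C)\to\mathcal F(\partial C)$ is surjective. The ring $\mathcal F(C)$ is the polynomial ring in the variables $e_j$, $j\in E\setminus C$, and a basis of $V'$. Restriction to $C'$ sets the variables $e_j$ with $j\in C'\setminus C$ to zero.

Take a compatible family $(s_{C'})$ and a monomial of $\mathcal F(C)$. The sets $C'\supsetneq C$ at which the monomial survives are closed under unions. By compatibility, it has the same coefficient in all the corresponding $s_{C'}$. Assign it this coefficient, or zero if it survives nowhere. The resulting polynomial restricts to the given family, which proves the claim.

*Step 2: Maps to the intersection cohomology sheaves.* Fix $B$. Choose a complement $Z'_B$ of $Z_B$ in $Z$. Also choose a subspace $W_B\subseteq U$ that $\pi$ maps isomorphically onto a complement of $V_B$ in $V$. Then $U=\mathbb R^B\oplus Z'_B\oplus W_B$, and so

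$$\mathcal F(C)=\operatorname{Sym}(\mathbb R^B/\mathbb R^C)\otimes\operatorname{Sym}(Z'_B)\otimes\operatorname{Sym}(W_B),\qquad C\subseteq B.\tag{3.4}$$

In particular, $\overline{\mathcal F(B)}=\operatorname{Sym}(W_B)$. Define the graded vector space

$$J_B:=\ker\Big(\overline{\mathcal F(B)}\to\overline{\mathcal F(\partial B)}\Big),$$

and choose a degree-preserving linear projection $\varpi_B\colon\operatorname{Sym}(W_B)\to J_B$.

There are degree-preserving $\operatorname{Sym}(Z_B)$-linear maps

$$\varphi^B_C\colon\operatorname{Sym}(\mathbb R^B/\mathbb R^C)\to\mathcal L^B(C),\qquad C\subseteq B,$$

that commute with the restrictions and satisfy $\varphi^B_B=\mathrm{id}_{\mathbb R}$. We construct them by downward induction on $C$. The maps already defined give a map from $\operatorname{Sym}(\mathbb R^B/\mathbb R^C)$ to $\mathcal L^B(\partial C)$. Its source is free over $\operatorname{Sym}(Z_B/Z_C)$, so it lifts through the surjection in Theorem 3.1(ii).

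Now set

$$\mathcal G^B(C):=\mathcal L^B(C)\otimes\operatorname{Sym}(Z'_B)\otimes J_B,$$

with $\operatorname{Sym}(Z)=\operatorname{Sym}(Z_B)\otimes\operatorname{Sym}(Z'_B)$ acting on the first two factors. Using (3.4), define

$$\Theta^B_C:=\varphi^B_C\otimes\mathrm{id}\otimes\varpi_B\quad\text{for }C\subseteq B,\qquad \Theta^B_C:=0\quad\text{otherwise}.$$

These maps are $\operatorname{Sym}(Z)$-linear and commute with the restrictions. Together they give a map of sheaves

$$\Theta\colon\mathcal F\to\mathcal G:=\bigoplus_B\mathcal G^B .$$

*Step 3: $\Theta$ is an isomorphism.* We use downward induction on $C$. Suppose that $\Theta$ is an isomorphism at every $C'\supsetneq C$. It then identifies $\mathcal F(\partial C)$ with $\mathcal G(\partial C)$. Consider the sequences

$$0\to J_C\to\overline{\mathcal F(C)}\to\overline{\mathcal F(\partial C)}\to0,$$

$$0\to\overline{\mathcal G^C(C)}\to\overline{\mathcal G(C)}\to\overline{\mathcal G(\partial C)}\to0 .$$

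The first is exact by Step 1. The second is exact because $\mathcal G^C(\partial C)=0$, while each summand with $B\supsetneq C$ maps isomorphically by Theorem 3.1(ii).

The reduction of $\Theta$ maps the first sequence to the second, and it is an isomorphism on the right. On the left, $\overline{\mathcal G^C(C)}=J_C$, and the induced map is $\varpi_C|_{J_C}=\mathrm{id}$. It is therefore an isomorphism in the middle.

Both $\mathcal F(C)$ and $\mathcal G(C)$ are free, nonnegatively graded $\operatorname{Sym}(Z/Z_C)$-modules. By the graded Nakayama lemma, $\Theta$ is an isomorphism at $C$.

*Step 4: An exact count.* Put $H_B:=\overline{\mathcal L^B(\emptyset)}$. Reducing $\Theta$ at $C=\emptyset$ gives a degree-preserving linear isomorphism

$$\theta\colon\operatorname{Sym}(V)\to\bigoplus_BH_B\otimes J_B .$$

At a general $C$, Step 3 and (3.3) give

$$(1-t)^{\dim V_C-N}=\sum_{B\supseteq C}g_{C,B}(t)\operatorname{Hilb}(J_B;t).$$

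Insert this into (3.1), interchange the sums, and apply (3.2). The result is

$$\sum_{k=0}^na_k(v)(1-t)^{k-N-1}t^{n-k}=\frac1{1-t}\sum_Bt^{\delta(B)}\operatorname{Hilb}(H_B;1/t)\operatorname{Hilb}(J_B;t).$$

We compare the coefficients of $t^{n-N}$. On the left, a term with $k<N$ is divisible by $t^{n-N+1}$, and a term with $k>N$ is a polynomial of degree at most $n-N-1$. Only $k=N$ contributes. Thus

$$a_N(v)=\dim\mathcal Y,\qquad \mathcal Y:=\bigoplus_B\ \ \bigoplus_{\substack{i,j\ge0\\ \delta(B)-i+j\le n-N}}(H_B)_i\otimes(J_B)_j .\tag{3.5}$$

*Step 5: $\theta$ maps admissible polynomials into $\mathcal Y$.* Identify $\operatorname{Sym}(V)$ with $\operatorname{Sym}(V_B)\otimes\operatorname{Sym}(W_B)$. The $B$-component of $\theta$ is then $\overline{\varphi^B_\emptyset}\otimes\varpi_B$, which preserves the degree in each factor separately. A homogeneous $c$ can therefore have a nonzero component in $(H_B)_i\otimes(J_B)_j$ only if

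$$i\ge\operatorname{ord}_B(c)\qquad\text{and}\qquad i+j=\deg c.$$

Under (A1), these conditions imply

$$\delta(B)-i+j=\deg c+\delta(B)-2i\le n-N,$$

so $\theta(c)\in\mathcal Y$.

Under (A2), $c$ is the reduction of a multiple of $\prod_{j\in D\cap E}e_j\in\mathcal F(\emptyset)$. This monomial restricts to zero at every nonempty $C$, so $c\in J_\emptyset$. By Step 3, $\theta(c)$ lies in the summand with $B=\emptyset$. There $\delta(B)=i=0$ and $j=\deg c\le n-N$, so again $\theta(c)\in\mathcal Y$.

Since $\theta$ is injective, the proposition follows from (3.5). ∎

### 3.3 Proof of the function-counting inequality

Let $h_1,\dots,h_m\in V$. Call $I\subseteq[m]$ *independent* if $(h_i)_{i\in I}$ is linearly independent. For such $I$, define

$$T(I):=\big\{i\in[m]: h_i\in\operatorname{span}\{h_l:l\in I,\ l\le i\}\big\},\qquad S(I):=[m]\setminus T(I).$$

Then $I\subseteq T(I)$, and the vectors indexed by $T(I)$ have rank $|I|$. Choose any complement $X_I$ of $\operatorname{span}\{h_i:i\in I\}$ in $V$, and write $h_S:=\prod_{i\in S}h_i\in\operatorname{Sym}(V)$.

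The next lemma is a form of the activity bases for spaces of products of linear forms; see [1, 3].

**Lemma 3.3.** *The sum of the spaces $h_{S(I)}\operatorname{Sym}(X_I)$ over all independent $I$ is direct.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.3.* If all $s_i=-1$, an acyclic subset contains at most one of $i$ and $m+i$ for each $i$. Both sides of (2.4) then count the same objects.

For the inequality, we first discard all zero vectors $h_i$. This changes neither side of (2.4) and can only increase $u$. We may assume $N\le m$, since otherwise the asserted lower bound is zero.

We may also assume that the vectors lie in a space $V$ of dimension exactly $N$. If their span has smaller dimension, we enlarge it. If it has larger dimension, we apply a generic linear map to $\mathbb R^N$. Such a map is injective on the span of any $N$ of the vectors, and so preserves both sides of (2.4). Proposition 3.2 now applies with $n=2m$.

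For independent $I$, write $S=S(I)$ and $T=T(I)$, and put

$$\mathcal U_I:=h_{S}\cdot\operatorname{Sym}(X_I)_{\le|S|+|I|-N}.$$

Since $\dim X_I=N-|I|$, we have $\dim\mathcal U_I=\binom{|S|}{N-|I|}$. This is the number of $N$-element sets $A$ with $I\subseteq A\subseteq I\cup S(I)$. For fixed $A$, Lemma 2.6 applied to $(h_i)_{i\in A}$ shows that exactly $r_h(A)$ independent sets $I$ satisfy these inclusions. By Lemma 3.3,

$$\dim\sum_I\mathcal U_I=\sum_{|A|=N}r_h(A).\tag{3.6}$$

We claim that every nonzero homogeneous $c\in\mathcal U_I$ satisfies (A1). Fix $B\in\mathcal C$, and let $F:=\{i\in[m]:h_i\in V_B\}$. Each $h_i$ contributes two members to $v$, so $|B|\le2|F|$. Also $\operatorname{ord}_B(c)\ge|F\cap S|$. Writing $\operatorname{rk}$ for the rank of a subfamily of $h$, we obtain

$$\begin{aligned}\delta(B)-2\operatorname{ord}_B(c)&\le2|F\cap T|-\dim V_B\\&\le2|F\cap T|-\operatorname{rk}(F\cap T)\\&\le2|T|-\operatorname{rk}(T)=2|T|-|I|.\end{aligned}$$

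The last inequality holds because adding one vector raises the rank by at most one. Since $\deg c\le2|S|+|I|-N$, it follows that

$$\deg c+\delta(B)-2\operatorname{ord}_B(c)\le2|S|+2|T|-N=n-N.$$

This proves the claim. Proposition 3.2 and (3.6) now give (2.4).

For the last assertion, the $h_i$ lie in a hyperplane $V_1\subset V$. Choose $\omega\in V\setminus V_1$, so that $\operatorname{Sym}(V)=\operatorname{Sym}(V_1)[\omega]$. Every element of $\sum_I\mathcal U_I$ has degree at most $m-N$ in $\omega$.

Let $D$ index the $m-u$ members of $v$ on which the given functional is nonpositive. This set meets every nonempty member of $\mathcal C$. The space

$$\omega^m\prod_{j\in D}v_j\cdot\operatorname{Sym}(V)_{\le u-N}$$

has dimension $\binom uN$. Its elements have degree at most $2m-N$, so it is spanned by polynomials satisfying (A2). They are all divisible by $\omega^m$, so the space meets $\sum_I\mathcal U_I$ trivially. Applying Proposition 3.2 to the sum of the two spaces completes the proof. ∎

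## 4 Guaranteed Capacity of Scattering Networks

We use the finite-dimensional networks of [8], identifying complex vectors with real vectors of twice the length. Each node convolves its input with a filter $g_\lambda$, applies a pointwise nonlinearity, and possibly pools. The feature vector $\Phi(f)$ collects the signals at all nodes up to depth $n_{\mathrm d}$, each convolved with an output filter $\chi$.

General position fails already in simple cases. The wavelet frame in the numerical experiment of [8, Section 5] has four real filters on $\mathbb Z/25\mathbb Z$. With the modulus nonlinearity, every layer after the first is piecewise linear. On some set of positive measure, $\Phi(f)$ is thus a linear function of the $100$ first-layer moduli and of $f*\chi$, which has $10$ real degrees of freedom. By (1.1), $\mathcal{SC}(\Phi)\le220$ at every depth. The value $860$ found numerically in [8] at depth three therefore cannot be the almost-everywhere capacity, and any further gain from depth has to be measured under a pattern distribution.

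### 4.1 Piecewise analytic networks

Suppose that $\nu$ is a countable mixture of distributions $\nu_\tau$. Assume that each $\nu_\tau$ has a density on a connected open subset $\Omega_\tau$ of a linear subspace of $\mathbb R^M$, and that $\Phi|_{\Omega_\tau}$ is real-analytic.

This covers modulus, ReLU, and max-pooling networks under any pattern distribution with a density, since semialgebraic maps are analytic off a closed null set. It also covers signals drawn from finitely many subspaces. Put $Y_\tau:=\operatorname{span}\Phi(\Omega_\tau)$, and let $\tau_i$ be the mixture component from which $f_i$ is drawn.

The following is the familiar description of generic points on prescribed subspaces [14].

**Lemma 4.1.** *Almost surely, $K\ge N$ if and only if*

$$\dim\sum_{i\in S}Y_{\tau_i}\ \ge\ |S|\qquad\text{for all }S\subseteq[N].\tag{4.1}$$

*Proof.* Necessity is clear. For sufficiency, condition on $\tau_1,\dots,\tau_N$. Rado's theorem [18] states that $N$ subsets of a finite-dimensional vector space have linearly independent representatives if the union of any $s$ of them has rank at least $s$, for every $s\le N$. Under (4.1), the Gram determinant of $\Phi(f_1),\dots,\Phi(f_N)$ is therefore not identically zero on $\Omega_{\tau_1}\times\dots\times\Omega_{\tau_N}$. It is analytic on this connected set, and hence nonzero almost everywhere. ∎

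Formula (1.1) records only the smallest of the dimensions $\dim Y_\tau$. By Theorem 2.7 and Lemma 4.1, the guaranteed capacity also depends on how the spaces $Y_\tau$ overlap and how often they occur.

### 4.2 Example: A Weyl–Heisenberg frame and multiband signals

Let $R\ge3$ be odd and $M=R(L+1)$. Consider the network of [8, Subsection 4.1] on $\mathbb C^M$, with nonlinearity $|\cdot|^2$, no pooling, and depth $n_{\mathrm d}\ge2$. The spectra of $\chi,g_1,\dots,g_L$ are the indicators of $L+1$ disjoint bands of width $R$.

The outputs of the subtree starting with $g_\lambda$ form a real-valued polynomial map. It depends only on the Fourier coefficients in band $\lambda$ and vanishes when they do. It is shown in [8] that its image spans a space of dimension $b:=2R-2$.

Fix $k\ge3$, and define $\nu$ as follows. Choose a $k$-element set $\tau\subseteq[L]$ uniformly. Draw the Fourier coefficients in these bands from any density on $\mathbb C^{kR}$, and set all others to zero. For this distribution the smallest value of $K$ is $kb$, independently of $L$.

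A hypergraph is *$b$-orientable* if each edge can be assigned to one of its vertices so that no vertex receives more than $b$ edges. Put $G(\xi,j):=e^{-\xi}\sum_{i\ge j}\xi^i/i!$, and define

$$c_{k,b}:=\frac{\xi}{k\,G(\xi,b)^{k-1}},\qquad\text{where }\xi>0\text{ is the unique solution of}\quad\frac{\xi\,G(\xi,b)}{G(\xi,b+1)}=kb .$$

Fountoulakis, Khosla, and Panagiotou [7, Theorem 1.1] proved the following for $k\ge3$ and $b\ge2$. A uniform random $k$-uniform hypergraph with $L$ vertices and $\lfloor cL\rfloor$ edges is $b$-orientable with probability tending to $1$ if $c<c_{k,b}$, and to $0$ if $c>c_{k,b}$.

**Corollary 4.2.** *Fix $R$ and $k$, and let $L\to\infty$. If $\alpha<2c_{k,b}$, then $\lfloor\alpha L\rfloor$ samples are separable with probability tending to one, uniformly over all labeling rules. For $\alpha>2c_{k,b}$, this fails.*

*Proof.* The space $Y_\tau$ is the direct sum of the $b$-dimensional spaces belonging to the bands in $\tau$. Condition (4.1) thus reads $b\,|\bigcup_{i\in S}\tau_i|\ge|S|$ for all $S$. By Hall's theorem, this is $b$-orientability of the edges $\tau_1,\dots,\tau_N$.

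For $N=O(L)$, these edges are distinct with probability $1-O(L^{2-k})$. Conditionally on that event they form a uniform random hypergraph. Hence $K/L\to c_{k,b}$ in probability, and Corollary 2.8 applies. ∎

## 5 Insights for Feature Extractor Design

Our results concern exact binary separation of a sample. They make no statement about margins or test error. Within this scope, they have three practical consequences.

(a) *Random labels give a valid worst-case test.* Fitting random labels is a standard empirical probe of capacity [27]. For a fixed feature extractor with a linear classifier, Theorem 2.2 shows that its success probability bounds that of every task on the same pattern distribution from below. By Remark 2.5, this conclusion does not extend to arbitrary classifier families.

(b) *The guarantee can be estimated without labels.* Every task satisfies $P_{\mathcal D}(N)\ge1-2\,\mathbb P[\operatorname{Bin}(N,\frac12)>K]$, and $K$ can be sampled by Gaussian elimination on unlabeled feature vectors.

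(c) *The quantity to make large is $K$.* Neither the smallest local span nor the global span of the features determines the capacity. In Subsection 4.2, the local spans have bounded dimension, while the capacity grows linearly in $L$. In the other direction, features distributed uniformly over the $M'$ coordinate vectors span the whole codomain, yet Theorem 2.7 gives

$$\mathcal{GC}(\Phi,\nu)=2\sum_{k=1}^{M'}\ \prod_{j=0}^{k-1}\frac{M'-j}{M'+j}\sim\sqrt{\pi M'} .$$

Filters, nonlinearities, and pooling operators should therefore be chosen to delay the first linear dependence among the feature vectors of the data at hand.

## Appendix A. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Empty products equal $1$, we set $0^0=1$, and the span of the empty set is $\{0\}$. For $C\subseteq[n]$, the coordinate subspace of $\mathbb R^n$ supported on $C$ is $\mathbb R^C$.

The symmetric algebra $\operatorname{Sym}(V)$ is the polynomial ring whose variables form a basis of $V$, with each vector of $V$ in degree one. For a graded vector space $H$, we write $H_i$ for its part of degree $i$, and put $H_{\le k}=\bigoplus_{i\le k}H_i$ and $\operatorname{Hilb}(H;t)=\sum_i(\dim H_i)\,t^i$. In particular, $\operatorname{Sym}(V)_{\le k}=\{0\}$ for $k<0$. All tensor products are over $\mathbb R$.

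## Appendix B. Proofs of Lemmas 2.6 and 3.3

We prove both lemmas by induction on $m$, allowing zero vectors and any finite-dimensional $V$. In the notation of Subsection 3.3, the sets counted in Lemma 2.6 are the independent sets with $T(I)=I$. Both statements are trivial for $m=0$.

Suppose first that $h_1=0$. Then $r_h([m])=0$, and $1\in T(I)\setminus I$ for every independent $I$. This proves Lemma 2.6. The spaces in Lemma 3.3 are those of $(h_2,\dots,h_m)$, so that lemma follows by induction.

Now let $h_1\ne0$. Write $h'=(h_2,\dots,h_m)$, and let $h''$ be the image of $h'$ in $V/\mathbb Rh_1$. We use primes for the objects associated with these two families. The independent sets of $h$ fall into two classes.

- Those with $1\notin I$ are the independent sets of $h'$. They satisfy $T(I)=T'(I)$ and $S(I)=\{1\}\cup S'(I)$.
- Those with $1\in I$ correspond to the independent sets $I\setminus\{1\}$ of $h''$. They satisfy $T(I)=\{1\}\cup T''(I\setminus\{1\})$ and $S(I)=S''(I\setminus\{1\})$.

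The number of independent sets with $T(I)=I$ is thus the sum of the corresponding numbers for $h'$ and $h''$. The number of separable dichotomies obeys the same recursion. Indeed, the functionals realizing a separable dichotomy of $h'$ form a nonempty open convex cone. The dichotomy extends to $h$ in two ways if this cone meets the annihilator of $h_1$, and in one way otherwise. The former happens exactly when the dichotomy is separable for $h''$. This proves Lemma 2.6.

For Lemma 3.3, suppose that $\sum_Ic_I=0$ with $c_I\in h_{S(I)}\operatorname{Sym}(X_I)$. Reduce modulo $h_1$, so that the terms with $1\notin I$ vanish. If $1\in I$, then $X_I$ maps isomorphically onto a complement of the span of $(h''_i)_{i\in I\setminus\{1\}}$, and every factor of $h_{S(I)}$ remains nonzero. Reduction therefore maps $h_{S(I)}\operatorname{Sym}(X_I)$ bijectively onto the corresponding space for $h''$. By induction, $c_I=0$ whenever $1\in I$. Dividing the remaining relation by $h_1$ and applying the induction hypothesis to $h'$ shows that all other $c_I$ vanish as well. ∎

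## References

[1] F. Ardila and A. Postnikov. Combinatorics and geometry of power ideals. *Trans. Amer. Math. Soc.* 362, 2010.

[2] G. Barthel, J.-P. Brasselet, K.-H. Fieseler, and L. Kaup. Combinatorial intersection cohomology for fans. *Tohoku Math. J.* 54, 2002.

[3] A. Berget. Products of linear forms and Tutte polynomials. *European J. Combin.* 31, 2010.

[4] T. Braden. Remarks on the combinatorial intersection cohomology of fans. *Pure Appl. Math. Q.* 2, 2006. arXiv:math/0511488.

[5] P. Bressler and V. A. Lunts. Intersection cohomology on nonrational polytopes. *Compositio Math.* 135, 2003.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* EC-14, 1965.

[7] N. Fountoulakis, M. Khosla, and K. Panagiotou. The multiple-orientability thresholds for random hypergraphs. *Combin. Probab. Comput.* 25, 2016. arXiv:1309.6772.

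[8] K. Häberle and H. Bölcskei. Separation capacity of scattering networks. arXiv:2606.30822, 2026.

[9] K. Häberle and H. Bölcskei. Function-counting theory for low-dimensional data structures. arXiv:2607.01010, 2026.

[10] K. Häberle and H. Bölcskei. Separation capacity of scattering networks on low-dimensional datasets. arXiv:2607.06048, 2026.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185, 2023.

[12] Z. Kabluchko, V. Vysotsky, and D. Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27, 2017.

[13] K. Karu. Hard Lefschetz theorem for nonrational polytopes. *Invent. Math.* 157, 2004.

[14] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[15] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.

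[16] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[17] L. Schläfli. Theorie der vielfachen Kontinuität. In *Gesammelte Mathematische Abhandlungen I*, Birkhäuser, 1950. (Origin of the recursion for dichotomies used in Appendix B.)

[18] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.

[19] P. J. Rousseeuw and A. Struyf. Characterizing angular symmetry and regression symmetry. *J. Statist. Plann. Inference* 122, 2004.

[20] R. P. Stanley. Generalized $h$-vectors, intersection cohomology of toric varieties, and related results. In *Commutative Algebra and Combinatorics*, Adv. Stud. Pure Math. 11, 1987.

[21] K. Tikhomirov. On the probability that convex hull of random points contains the origin. arXiv:2304.13133, 2023.

[22] U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26, 2001.

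[23] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[24] H. Whitney. A logical expansion in mathematics. *Bull. Amer. Math. Soc.* 38, 1932.

[25] T. Wiatowski and H. Bölcskei. A mathematical theory of deep convolutional neural networks for feature extraction. *IEEE Trans. Inform. Theory* 64, 2018.

[26] T. Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154, 1975.

[27] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. In *International Conference on Learning Representations*, 2017.
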